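\documentclass{llncs}
\usepackage{amssymb,amsmath,framed}

\newcommand{\bF}{{\mathbb F}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\rs}{\mathsf{RS}}
\newcommand{\Rsyn}{R_{\mathrm{syn}}}

\begin{document}
\title{Perfect Key Agreement over Partially Corrupted Channels with Large Alphabets: Two Rounds versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Safavi-Naini and Wang studied key agreement against an adversary who, in every round, reads a fraction $\rho_r$ of the symbols and adds errors to a fraction $\rho_w$. Their protocols fail with small probability. We ask which rates remain possible when both secrecy and reliability must be perfect. We assume that round lengths are fixed in advance, that the read and write sets are chosen separately in each round, and that alphabet size and computation are unrestricted.

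For $0<\rho_w<1/2$ and $\rho_r+\rho_w<1$, three rounds reach the capacity $1-\rho_r-\rho_w$, and we prove that two rounds do not. When $\rho_r+2\rho_w\leq 1$, the two-round capacity is exactly
\[
\max\Big\{1-\tfrac32\rho_w,\ \tfrac{1-2\rho_w}{1-\rho_w}\Big\}-\rho_r .
\]
We also determine it in further ranges, which include all $\rho_r\leq\rho_w$, and within a factor $1.08$ everywhere else. The constructions have two consequences for fixed $n$ and long symbols. Perfectly secure message transmission over $n=2t+1$ wires against a mobile adversary is possible in two rounds with overhead $(3+o(1))n$. Two words at Hamming distance at most $t$ can be reconciled without error by two messages of total length $t+o(1)$ symbols.
\end{abstract}

\section{Introduction}

Information-theoretic key agreement needs some limit on what the adversary can observe. In the models of Wyner \cite{W75} and Maurer \cite{MAU93}, this limit comes from noise. Safavi-Naini and Wang \cite{SW16} instead give the adversary a budget. Alice and Bob start with nothing in common and exchange words over an alphabet $\Sigma$. In each round Eve reads a fraction $\rho_r$ of the symbols, adds errors to a fraction $\rho_w$, and touches a fraction at most $\rho$ in all. The symbols sent in both directions count towards the rate.

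They give the bound $1-\rho$ on the secret key rate, and present a three-round protocol for this rate under a condition on the parameters. When $\rho=\rho_r+\rho_w$, the bound is already reached in one round by adversarial wiretap codes \cite{WS13}. These protocols have perfect secrecy, but Alice and Bob output different keys with small probability. Perfect reliability is defined in \cite{SW16}, and is not studied there.

In this paper we ask how much of these results survives when the error probability is zero. We show that the gain from $\rho<\rho_r+\rho_w$ disappears, and that the rate $1-\rho_r-\rho_w$ then needs three rounds. Most of our work concerns the best rate in two rounds.

\subsection{Our work}

\noindent{\em Models and definition.}
A protocol is {\em perfect} if the two keys always agree and the key is exactly uniform given Eve's view. Let $\sfC_\ell$ be the capacity of perfect protocols with at most $\ell$ rounds, where round lengths are fixed in advance and the alphabet may be arbitrarily large. Unless stated otherwise, we put no separate limit $\rho$ on the union of the read and write sets. We write
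\[
\Delta=1-\rho_r-\rho_w,\qquad \theta=1-2\rho_w,\qquad a^+=\max(a,0).
\]

\noindent{\em Rate and impossibility results.}
No key can be obtained if $\Delta\leq0$ or $\theta\leq 0$ (Theorem \ref{th_any}). Otherwise we have the following.

\begin{theorem}\label{th_main}
Let $\Delta>0$ and $0<\rho_w<1/2$.
\begin{enumerate}
\item $(\theta-\rho_r)^+=\sfC_1<\sfC_2<\sfC_3=\sfC_4=\cdots=\Delta$.
\item If $\rho_r\leq\theta$, then
\[
\sfC_2=\max\Big\{1-\frac32\rho_w,\ \frac{\theta}{1-\rho_w}\Big\}-\rho_r .
\]
\item If $\rho_r>\theta$, let $J=\lceil\rho_w/\Delta\rceil$ and $R^*=\max\{\Rsyn,R_0,R_1,\ldots\}$, where
\[
\Rsyn=\frac{\theta\Delta}{1-\rho_w},\qquad
R_i=\frac{2i+1}{i+1}\cdot\frac{\theta\Delta}{2\theta+i\Delta}.
\]
Then $R^*\leq\sfC_2\leq1.08\,R^*$. We have $\sfC_2=R^*$ if $\rho_w/\Delta$ is an integer, or $(J-1)^2\Delta\geq\theta$, or $J(J+1)\Delta\leq1-\rho_w$. In particular, $\sfC_2=\Delta/2$ for $\theta<\rho_r\leq\rho_w$.
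\end{enumerate}
\end{theorem}

For example, at $\rho_r=\rho_w=1/4$ the capacities for one, two and three rounds are $1/4$, $5/12$ and $1/2$. At $\rho_r=\rho_w=2/5$ they are $0$, $1/10$ and $1/5$. The values of $\sfC_1$ and $\sfC_3$ follow from standard arguments in secure message transmission, which we include for completeness. The new results are those on $\sfC_2$.

The upper bound holds over every alphabet and rests on a tradeoff. If Alice's word has much redundancy, it carries little key. If it has little redundancy, then random errors too often give Bob a word that is close to several of her possible words. The key must then be computable from each of them, and so has low entropy. This event may be exponentially unlikely, but perfect secrecy is sensitive to it once its probability exceeds the share of the key space that it uses.

\vspace{1mm}
\noindent{\em Constructions.}
We use two ideas. The first is a {\em hidden fallback}. When Bob cannot decode uniquely, the parties use a short key padded with zeros. When he can, he knows the effect of Eve's errors, and he slightly biases the key so as to cancel the fallback exactly.

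The second is an {\em uncoded first round}. Alice sends a uniformly random word and, privately, the inner products of its symbols viewed as integer vectors. This short hint lets Bob describe his received word with $t+o(1)$ symbols when there are at most $t$ errors. Without a hint he needs $2t$ symbols.

The constructions use very large alphabets and are not computationally efficient.

\subsection{Motivation and applications}

Large alphabets model a network in which each symbol is a long packet sent on its own path. Since Eve chooses new sets in every round, she is a {\em mobile} adversary in the language of perfectly secure message transmission (PSMT). Learning which paths were corrupted in the first round is then of no help in protecting the second.

For $n=2t+1$ wires, the hidden fallback gives two-round PSMT against a mobile adversary with $(3+o(1))n$ transmitted bits per message bit, as the message length grows (Corollary \ref{cor_psmt}). The earlier protocols with overhead $O(n)$ that we know for this adversary take at least three rounds \cite{PCGP08}.

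\subsection{Relation to previous work}

\noindent{\bf Adversary model.}
The channel is the adversarial wiretap channel of \cite{WS13}, used interactively as in \cite{SW16}. Public discussion was added to it in \cite{WS14}, and feedback against limited-view adversaries was studied in \cite{ZKBJS15}. These works allow a vanishing error probability. Chan, Cai and Grant \cite{CCG09} consider zero-error key agreement with a total corruption budget and no secrecy requirement.

\vspace{1mm}
\noindent{\bf Perfectly secure message transmission.}
Dolev, Dwork, Waarts and Yung \cite{DDWY93} found the thresholds at which PSMT is possible. With $t$ corrupted wires, the overhead is at least $n/(n-3t)$ in one round \cite{FFGV07} and at least $n/(n-2t)$ with interaction \cite{SNP04}. These bounds correspond to $\sfC_1$ and $\sfC_3$, and do not separate two rounds from three. For $n=2t+1$ and a {\em static} adversary, two rounds suffice for overhead $O(n)$ \cite{ACH06,KS08}, and Resch and Yuan \cite{RY23} obtain $(2+o(1))n$. Our side channel for short messages uses the syndrome technique of \cite{KS08,RY23}.

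\vspace{1mm}
\noindent{\bf Other works.}
Orlitsky \cite{O93} showed that three messages are asymptotically optimal for zero-error reconciliation of close files. Lemma \ref{le_rec} needs only two, for Hamming distance over large alphabets. Its use of norms of integer vectors comes from Behrend \cite{B46}, and was suggested by the induced matchings of Alon, Moitra and Sudakov \cite{AMS12}.

Filtering a list of candidates with an algebraic manipulation detection (AMD) code is standard \cite{CDFPW08,WS13}. Lemma \ref{le_bal} is the dimension exchange method of load balancing \cite{C89}. Our upper bound combines conditionally independent copies, as in \cite{ZY98}, with a change of measure.

\section{Definitions of Key Agreement Protocol}

\subsection{Channel Model}

The alphabet $\Sigma$ is a finite abelian group. For $x\in\Sigma^n$ and $S\subseteq[n]$, let $x_S$ be the restriction of $x$ to $S$. The parameters $\rho_r,\rho_w\in[0,1]$ are rational. Round $i$ has a length $n_i$, fixed in advance, for which $r_i=\rho_rn_i$ and $t_i=\rho_wn_i$ are integers.

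\begin{definition}
On the {\em $(\rho_r,\rho_w)$-adversarial wiretap channel}, Eve adaptively reads at most $r_i$ symbols of the word $x\in\Sigma^{n_i}$ sent in round $i$. She chooses $e\in\Sigma^{n_i}$ of Hamming weight at most $t_i$, and $x+e$ is delivered. Her choices may depend on her {\em view}, which consists of her coins and all symbols she has read.
\end{definition}

\subsection{Key Agreement Protocols}

Alice and Bob have independent private coins from finite sets. They send in alternate rounds, starting with Alice. At the end they compute keys $K_A,K_B\in\cK$ from their coins and received words. The {\em key length} is $\log_{|\Sigma|}|\cK|$, and the {\em rate} is the key length divided by $\sum_in_i$.

\begin{definition}
A protocol is {\em perfect} if the following hold for every strategy of Eve.
\begin{enumerate}
\item Reliability: $K_A=K_B$ with probability one. We call this value $K$.
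\item Secrecy: conditioned on any possible view of Eve, $K$ is uniform on $\cK$.
\end{enumerate}
The capacity $\sfC_\ell$ is the supremum of the limiting rates of sequences of perfect protocols with at most $\ell$ rounds and $\min_in_i\to\infty$. Each protocol in the sequence may have its own alphabet.
\end{definition}

Perfect protocols are the case $\epsilon=\delta=0$ of strongly reliable key agreement in \cite{SW16}. Eve may choose her errors at random. Reliability therefore means that the keys agree for {\em all} coins and {\em all} errors within the budgets.

\section{Rate Bounds}

\subsection{Any number of rounds}

\begin{theorem}\label{th_any}
A perfect protocol has rate at most $\Delta^+$, and at most $(\theta-\rho_r)^+$ if it has one round. If $\rho_w\geq1/2$, its rate is zero. These bounds also hold if the union of the read and write sets is limited to any fraction $\rho\geq\max(\rho_r,\rho_w)$.
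\end{theorem}

\begin{proof}
Take two error-free executions whose words agree on the first $n_i-t_i$ positions of every round. Run Alice with her coins from the first and Bob with his coins from the second. With at most $t_i$ errors per round, each party can be made to receive the words of its own execution. So the two executions have the same key.

In error-free executions the key is therefore a function of these positions. Eve reads $\min(r_i,n_i-t_i)$ of them in each round, which leaves at most $|\Sigma|^{\Delta^+\sum n_i}$ possible keys. In one round, two words that agree on the first $(n_1-2t_1)^+$ positions can be corrupted to the same word. The same count then gives $(\theta-\rho_r)^+$.

Now let $\rho_w\geq1/2$, and say that Alice sends last. Take two executions of the earlier rounds that leave Bob in the same state. Her two last words can be corrupted to the same word, so her two keys are equal. Thus Bob can compute her key without the last round. Deleting the rounds one by one shows that the key is constant.

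Each adversary used here either only reads or only writes. \qed
\end{proof}

\subsection{Two rounds}

\begin{theorem}\label{th_two}
Let $\Delta,\theta>0$, and consider a perfect two-round protocol of key length $k$. Put $m=n_2-2t_2$ and $m'=(m-r_2)^+$. For all integers $j\geq1$ and $0\leq g\leq\Delta n_1$ with $jg\leq t_1$,
\[
k\leq\Delta n_1+m'-\frac{(jg-m)^+}{j(j+1)} .
\]
\end{theorem}

\begin{proof}
Entropies and divergences are to base $|\Sigma|$. Let $X$ be Alice's word and $\cal X$ its support. Let $Y$ be the word Bob receives, $K$ his key, and $F$ the first $m$ symbols of his reply.

Two replies with the same $F$ can be corrupted to the same word. By reliability, there is a function $\Phi$ such that
\begin{equation}\label{eq_phi}
K=\Phi(x,F)\quad\mbox{whenever $x\in\cal X$ and $Y$ is within distance $t_1$ of $x$.}
\end{equation}
Choose disjoint sets $S,A_0,\ldots,A_j\subseteq[n_1]$ with $|S|=n_1-t_1-g$ and $|A_i|=g$. This is possible since $jg\leq t_1$. Fix $S_r\subseteq S$ of size $r_1$, and let $Z$ be the first $\min(m,r_2)$ symbols of $F$. Eve will always read $X_{S_r}$ and $Z$. The number of symbols of $(X_S,F)$ that she does not read is
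\[
h=\Delta n_1-g+m'.
\]
Put $a_i=\sfH(X_{A_i}|X_S)$.

{\bf Step 1: no errors.}
Suppose $x,x'\in\cal X$ agree on $S\cup A_i$, and Bob can produce $F=f$ on receiving $x'$. The two words are within distance $t_1$, so (\ref{eq_phi}) gives $\Phi(x,f)=\Phi(x',f)$. Hence, when $Y=X$, the key is a function of $(X_S,X_{A_i},F)$. By secrecy,
\begin{equation}\label{eq_passive}
k=\sfH(K|X_{S_r},Z)\leq h+a_i .
\end{equation}
Since $a_i\leq g$, this proves the theorem when $jg\leq m$.

{\bf Step 2: random errors.}
Let $P$ be the experiment in which Eve adds an error $E$ that is uniform on $A_1\cup\cdots\cup A_j$, zero elsewhere, and independent of $X$. Her view is $V=(E,X_{S_r},Z)$. Under $P$, the key is uniform given $V$.

We compare $P$ with a distribution $Q$, which need not arise from any attack. Draw $X_S$. Then draw $X^{(0)},\ldots,X^{(j)}$ independently from the law of $X$ given $X_S$. Put $X=X^{(0)}$. Let $Y$ equal $X^{(i)}$ on $A_i$ for $1\leq i\leq j$, and equal $X$ elsewhere. Put $E=Y-X$, and run Bob on $Y$.

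The law of $X$, and the law of $(K,F)$ given $(X,E)$, are the same under $P$ and $Q$. Also $\sfH_Q(E|X)=\sum_{i=1}^ja_i$. The chain rule and data processing give
\[
k-\sfH_Q(K|V)\leq\sfD(Q_{KV}\|P_{KV})\leq\sfD(Q_{XE}\|P_{XE})=jg-\sum_{i=1}^ja_i .
\]
With $c=\sfH_Q(K|X_S,F)$ we have $\sfH_Q(K|V)\leq h+c$. Therefore
\begin{equation}\label{eq_tilt}
k\leq h+c+jg-\sum_{i=1}^ja_i .
\end{equation}

{\bf Step 3: the key under $Q$.}
For $0\leq i\leq j$, the word $Y$ agrees with $X^{(i)}$ on the $n_1-t_1$ positions of $S\cup A_i$. By (\ref{eq_phi}), $K=\Phi(X^{(i)},F)$, and so $c\leq\sfI_Q(X^{(i)};K,F|X_S)$. The copies are independent given $X_S$, hence
\[
(j+1)c\leq\sfI_Q(X^{(0)},\ldots,X^{(j)};K,F|X_S)\leq\sfH_Q(K,F|X_S)\leq m+c .
\]
Thus $c\leq m/j$. Adding (\ref{eq_passive}) for $i=1,\ldots,j$ to (\ref{eq_tilt}) gives
\[
(j+1)k\leq(j+1)h+jg+m/j .
\]
Substituting $h$ gives $k\leq\Delta n_1+m'-(jg-m)/(j(j+1))$. \qed
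\end{proof}

Optimizing over $n_2/n_1$ gives the following. The calculation is in Appendix \ref{ap_opt}.

\begin{corollary}\label{cor_upper}
Let $\Delta>0$ and $0<\rho_w<1/2$. Then $\sfC_2<\Delta$, and all upper bounds on $\sfC_2$ in parts 2 and 3 of Theorem \ref{th_main} hold.
\end{corollary}

\section{Constructions}

We write $n,r,t$ for $n_1,r_1,t_1$, and put $b=\binom nt$. We assume $t\geq1$, $r+t<n$, and $2t_i<n_i$ in every round. In Sections \ref{sec_prim}--\ref{sec_unc} the round lengths are fixed and the alphabet grows. Implied constants may depend on the round lengths and on the index $i$ of Lemma \ref{le_amd}.

\subsection{Cryptographic primitives}\label{sec_prim}

\subsubsection{Reed--Solomon Codes}
The code $\rs_d$ consists of the evaluations, at $n$ fixed points of a field, of the polynomials of degree less than $d$. Its distance is $n-d+1$. A code of this kind of length $n_2$ carries $n_2-2t_2$ symbols through the second round without error.

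If the lowest $r$ coefficients of a polynomial are uniform and independent of the rest, then any $r$ of its values, even adaptively chosen, are uniform and independent of the higher coefficients. In particular, if $r+2t<n$, then $\rs_{n-2t}$ carries $n-r-2t$ symbols in one round with perfect secrecy and reliability.

\subsubsection{Private Side Channel}
Our alphabet is $\Sigma=\Sigma_0\times\Sigma_1$. The component $\Sigma_1$ is reserved for the following lemma, proved in Appendix \ref{ap_side}.

\begin{lemma}\label{le_side}
With $\log|\Sigma_1|=O(\eta)$, the senders of the second and third rounds can each deliver $\eta$ bits without error. If $r+2t<n$, so can the sender of the first round. What Eve reads on $\Sigma_1$ can be simulated exactly from her own actions and fresh coins.
\end{lemma}

We say that these bits are sent {\em privately}. We always have $\eta=o(\log|\Sigma_0|)$, so $\Sigma_1$ does not affect the limiting rate. By the simulation, it suffices to prove secrecy against an adversary who sees only $\Sigma_0$.

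\subsubsection{Manipulation Detection Sets}
Fix $i\geq0$. For large $N$, put
\[
\gamma=\Big\lfloor\frac{N-\log_2(8b^3)}{2i+2}\Big\rfloor,\qquad \nu=(2i+1)\gamma,\qquad D=(2i+2)^2N .
\]
For $1\leq l\leq2i+1$, let $\pi_l(z)$ be the first $\nu-l\gamma$ bits of $z\in\bF_2^N$. Note that $\pi_{2i+1}(z)$ is empty. We need an AMD code that also resists several shifts at once.

\begin{lemma}\label{le_amd}
Let $\cZ=\{(v,h(v)):v\in\bF_2^\nu\}$ for a uniformly random function $h:\bF_2^\nu\to\bF_2^{N-\nu}$. With probability $1-o(1)$, for all $1\leq l\leq 2i+1$, all distinct nonzero $d_1,\ldots,d_l\in\bF_2^N$ and all $\sigma$,
\begin{equation}\label{eq_amd}
|\{z\in\cZ:\ \pi_l(z)=\sigma,\ \ z+d_1,\ldots,z+d_l\in\cZ\}|\leq D .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{ap_amd}.

\subsubsection{Balancing}

\begin{lemma}\label{le_bal}
Let the points of $\{0,1\}^k$ have weights in an interval of length $M$. There are numbers $\varphi(\kappa,j)\in[0,M/2]$ such that all weights become equal if, for all $\kappa$ and $j$, weight $\varphi(\kappa,j)$ is moved from $\kappa$ to its neighbour in direction $j$.
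\end{lemma}

\begin{proof}
For $j=1,\ldots,k$ in turn, average the two ends of every edge in direction $j$. The weights stay in the interval, so at most $M/2$ crosses each edge. After step $j$, the weight does not depend on the first $j$ coordinates. \qed
\end{proof}

\subsection{Linear Protocols}\label{sec_lin}

The protocols of this section and the next have the same first round. Let $\Sigma_0=\bF=\bF_{2^u}$. Fix $s$ with $r\leq s<n-t$, and put $N=(n-t-s)u$. We identify $\bF_2^N$ additively with the polynomials over $\bF$ of degree less than $n-t-s$. Fix a set $\cZ\subseteq\bF_2^N$.

\begin{framed}
\noindent R1: Alice $\to$ Bob. Alice chooses $z\in\cZ$ and a polynomial $f_0$ of degree less than $s$, uniformly and independently. She sends the evaluations $x$ of $f=f_0+X^sz$.

Bob receives $y=x+e$. For every $W\subseteq[n]$ of size $t$, he computes the polynomial $f^W$ of degree less than $n-t$ that agrees with $y$ outside $W$. He writes $z^W\in\bF_2^N$ for its coefficients of degree at least $s$.
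\end{framed}

By linearity,
\begin{equation}\label{eq_shift}
z^W=z+d_W,\qquad\mbox{where $d_W$ depends only on $e$ and $W$.}
\end{equation}
If $W$ contains the support of $e$, then $f^W=f$ and $d_W=0$. Conditioned on Eve's view of this round, $e$ is fixed and $z$ is uniform on $\cZ$.

The distinct values among the $z^W$ can be told apart by at most $b^2$ bit positions. The {\em table} consists of these positions and the bits of each $z^W$ in them. It has $O(\log N)$ bits, and it lets Alice find exactly those $W$ for which $z^W=z$.

\begin{theorem}\label{th_lin}
There are perfect protocols of key length $n-r-t-o(1)$: (a) in three rounds; (b) in two rounds, if $n_2-2t_2\geq t$.
\end{theorem}

\begin{proof}
Take $s=r$ and $\cZ=\bF_2^N$. For (a), Bob privately sends the table, and Alice privately returns a set $W$ with $z^W=z$. The key is $z$.

For (b), the key is $z^{W_0}$ for a fixed set $W_0$. Bob sends the $t$-symbol syndrome of $y$ with respect to $\rs_{n-t}$, and privately sends the table. The syndrome determines $e$ up to a codeword, and adding a codeword shifts all $d_W$ equally. So Alice can compute $z^{W_0}-z^W$ for a set $W$ with $z^W=z$, and hence the key. The syndrome depends only on $e$, so $z+d_{W_0}$ is uniform given Eve's view. \qed
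\end{proof}

\subsection{Two-Round Protocols with a Hidden Fallback}

\begin{theorem}\label{th_fall}
There are perfect two-round protocols with the following key lengths.
\begin{enumerate}
\item[(a)] $\frac{2i+1}{2i+2}(n-r-t)-o(1)$, for each $i\geq0$ with $n_2-2t_2\geq i(n-r-t)/2$.
\item[(b)] $n-r-\frac32t-o(1)$, if $r+2t\leq n$.
\end{enumerate}
\end{theorem}

We begin with (a). Take $s=r$ and a set $\cZ$ from Lemma \ref{le_amd} that satisfies (\ref{eq_amd}). The key has $k=\nu-\lambda$ bits, where $\lambda=\lceil3\log_2N\rceil$. For large $N$ we have $\lambda\leq\gamma$. The {\em cell} of $z\in\cZ$ is the string of its first $k$ bits, so each cell contains $2^\lambda$ elements.

A {\em label} is a sequence $\omega=(W_0,\ldots,W_l)$ of $t$-subsets of $[n]$ with $1\leq l\leq2i+1$. The number $B$ of labels is a constant.

\begin{framed}
\noindent R2: Bob $\to$ Alice. Bob forms the set $\Lambda$ of those $z^W$ that lie in $\cZ$. It contains $z$.
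\begin{enumerate}
\item {\em Ambiguous case,} $|\Lambda|\geq2$. Put $l=\min(|\Lambda|-1,2i+1)$. Let $\omega$ be the first label, in a fixed order, for which $z^{W_0},\ldots,z^{W_l}$ are distinct elements of $\Lambda$. The key is $\pi_l(z^{W_0})$, padded with zeros to $k$ bits.
\item {\em Unambiguous case,} $|\Lambda|=1$. Bob knows $z$, and hence every $d_W$. He chooses $\omega$ uniformly among all labels. The key is the cell of $z$, with at most one bit flipped by the rule below.
\end{enumerate}
In both cases he sends, padded and Reed--Solomon encoded,
\[
F=\big(\pi_l(z^{W_1}-z^{W_0}),\ldots,\pi_l(z^{W_l}-z^{W_0})\big).
\]
He privately sends the case, the label, the table, and the flipped position if there is one.
\end{framed}

\noindent{\bf Reliability.}
The string $F$ has $l(2i+1-l)\gamma\leq i(i+1)\gamma\leq iN/2$ bits, so it fits in $n_2-2t_2$ symbols and reaches Alice intact. In the unambiguous case she flips the announced bit of her cell. In the ambiguous case with $l=2i+1$, the key is zero. In the ambiguous case with $l\leq2i$, the label lists all of $\Lambda$. Alice then finds $a$ with $z^{W_a}=z$, and computes $\pi_l(z^{W_0})$ from $\pi_l(z)$ and $F$.

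\vspace{1mm}
\noindent{\bf Secrecy.}
Condition on Eve's view of the first round, and reveal $\omega$ to her. By (\ref{eq_shift}), $F$ is a function of $e$ and $\omega$. So it suffices to make the key uniform given $\omega$.

Let $w(\kappa)$ be the number of unambiguous $z$ in cell $\kappa$. Let $w_\omega(\kappa)$ be the number of ambiguous $z$ that lead to label $\omega$ and key $\kappa$. If no bits were flipped, we would have
\begin{equation}\label{eq_weight}
\Pr[\omega,\ K=\kappa]=\frac{w(\kappa)+B\,w_\omega(\kappa)}{B|\cZ|}.
\end{equation}
An ambiguous $z$ has $z+d_W\in\cZ$ for some nonzero $d_W$, and the cell of $z$ determines $\pi_1(z)$. So (\ref{eq_amd}) with $l=1$ gives
\[
2^\lambda-bD\leq w(\kappa)\leq2^\lambda .
\]
If $z$ is counted by $w_\omega(\kappa)$, then $z+d_{W_0}$ lies in the set in (\ref{eq_amd}), with the distinct nonzero shifts $d_{W_a}-d_{W_0}$ and with $\sigma$ determined by $\kappa$. Hence $w_\omega(\kappa)\leq D$.

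The numerators in (\ref{eq_weight}) therefore lie in an interval of length $M=(b+B)D$. Let $\varphi_\omega$ be given by Lemma \ref{le_bal} for these numerators. It depends only on $\omega$ and the family $(d_W)$, so Bob can compute it in the unambiguous case.

His rule is as follows: if $z$ is in cell $\kappa$, he flips bit $j$ with probability $\varphi_\omega(\kappa,j)/w(\kappa)$, and he flips no bit with the remaining probability. This is a probability distribution for large $N$, since $kM/2=O(N^2)$ and $w(\kappa)\geq N^3-bD$. The rule moves exactly $\varphi_\omega(\kappa,j)$ from the numerator at $\kappa$ to the numerator at its $j$th neighbour. So $\Pr[\omega,K=\kappa]$ no longer depends on $\kappa$.

\vspace{1mm}
\noindent{\bf Key length.}
We have $k=\frac{2i+1}{2i+2}N-O(\log N)$ and $N=(n-r-t)u$. This proves (a).

\vspace{1mm}
\noindent{\bf Proof of (b).}
Take $i=0$ and $s=n-2t$, so that $N=tu$ and $\nu=\gamma$. We first arrange that $|\Lambda|\leq2$ for every $y$.

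Adding a word of $\rs_s$ to $y$ changes no $z^W$. So at most $b^3|\bF|^{2t}=b^32^{2N}$ triples have the form $(z^{W},z^{W'},z^{W''})$ for some $y,W,W',W''$. A triple with distinct entries lies in the random set $\cZ$ with probability at most $2^{-3(N-\gamma)}$. The expected number of such triples in $\cZ$ is thus at most $b^32^{3\gamma-N}\leq2^\gamma/8$.

By Markov's inequality and Lemma \ref{le_amd}, some $\cZ$ satisfies (\ref{eq_amd}) and contains at most $2^{\gamma-1}$ of these triples. Delete one entry of each, and then further elements, until exactly $2^{\gamma-1}$ elements remain. For $i=0$ the prefix $\pi_1$ is empty. The proof of (a) therefore applies to the remaining set, with any partition into cells of size $2^\lambda$. It gives a perfect key $K$ of $t/2-o(1)$ symbols.

We now obtain a second key. If $z^W=z^{W'}$, then $f^W-f^{W'}$ has degree less than $n-2t$ and vanishes outside $W\cup W'$, so it is zero. In particular, $z^W=z$ implies $f^W=f$, and then $y=x$ outside $W$.

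For each element of $\Lambda$, Bob takes the first set $W$ that produces it. Let $S$ be the first $n-2t$ positions outside these one or two sets. Then $y_S=x_S$, and Bob sends $S$ privately. Both parties interpolate $x_S$ by a polynomial of degree less than $s$, and let $K'$ be its coefficients of degrees $r,\ldots,s-1$.

This polynomial is $f_0$ plus a polynomial determined by $z$ and $S$. Given Eve's view of the first round, the coefficients of $f_0$ of degree at least $r$ are uniform and independent of $z$. The set $S$, the key $K$ and Bob's messages depend only on $z$, $e$ and his coins. So $K'$ is uniform given $K$ and Eve's whole view. The key $(K,K')$ has length $t/2+(n-2t-r)-o(1)$. \qed

\begin{corollary}\label{cor_psmt}
Let two parties be joined by $n=2t+1$ wires, and let the adversary read and control a new set of $t$ wires in each round. For fixed $n$, a message of $L$ bits can be transmitted in two rounds, with perfect secrecy and reliability, using $(3+o(1))nL$ bits as $L\to\infty$.
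\end{corollary}

\begin{proof}
Let Alice be the receiver. Use (a) with $i=0$, $r=t$, $n_2=n$ and $u=(2+o(1))L$, so that the key has at least $L$ bits. Here $F$ is empty, so the component $\Sigma_0$ of the second round can be omitted. Bob knows the key before he replies. He uses it as a one-time pad and puts the $L$-bit ciphertext on every wire. \qed
\end{proof}

\subsection{A Two-Round Protocol with an Uncoded First Round}\label{sec_unc}

\begin{theorem}\label{th_unc}
If $r+2t<n$ and $n_2-2t_2=t$, there is a perfect two-round protocol of key length $n-r-r_2-o(1)$.
\end{theorem}

Let $q$ be a large prime, $u=\lceil\log_2q\rceil$ and $\Sigma_0=\bF_q^u$. We also view a symbol as a vector in $\{0,\ldots,q-1\}^u\subseteq\bZ^u$. Let $H$ be the $t\times n$ integer matrix with entries $H_{ja}=a^{j-1}$. Any $t$ of its columns are independent over the rationals. It acts on words by $(Hy)_j=\sum_aH_{ja}y_a$.

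\begin{lemma}\label{le_rec}
There are maps $G$ and $\psi$, with values of $O(u\log u)=o(\log|\Sigma_0|)$ bits, with the following property. If $x,y\in\Sigma_0^n$ are within distance $t$, then $y$ is determined by $x$, $Hy\bmod q$ and $\psi(y,G(x))$.
\end{lemma}

\begin{proof}
For $\tau>0$, colour each $v\in\bZ^u$ by
\[
\chi_\tau(v)=\Big(\big\lfloor v_j\sqrt{u/\tau}\big\rfloor\bmod(u+1)\Big)_{j=1}^u .
\]
If $\|v-v'\|^2=\tau$, then some $j$ has $1\leq|v_j-v'_j|\sqrt{u/\tau}\leq\sqrt u$. The two floors then differ by an integer between $1$ and $u$, so $\chi_\tau(v)\neq\chi_\tau(v')$.

Let $G(x)$ be the integer Gram matrix $(\langle x_a,x_{a'}\rangle)_{a,a'\in[n]}$. It has $O(\log(uq^2))=O(u)$ bits. For each $t$-set $W'$ there are fixed rationals $\alpha^{W'}_{aa'}$ such that $Hc=0$ implies
\begin{equation}\label{eq_solve}
c_a=\sum_{a'\notin W'}\alpha^{W'}_{aa'}\,c_{a'}\qquad(a\in W').
\end{equation}
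For $t$-sets $W,W'$ and $a\in W'\setminus W$, define
\[
\tau(W,W',a)=2\sum_{a'\in W\setminus W'}\alpha^{W'}_{aa'}\big(G(y)_{aa'}-G(x)_{aa'}\big).
\]
The value $\psi(y,G(x))$ consists of:
\begin{itemize}
\item the entrywise quotient $\lfloor Hy/q\rfloor$, which has $O(u)$ bits;
\item the matrix $G(y)$;
\item the colour $\chi_\tau(y_a)$, for each $(W,W',a)$ with $\tau=\tau(W,W',a)>0$.
\end{itemize}

Suppose that $\hat y\neq y$ is also within distance $t$ of $x$ and gives the same data. Then $c=y-\hat y$ satisfies $Hc=0$ over the integers. Choose $t$-sets $W$ and $W'$ that contain the supports of $y-x$ and $\hat y-x$, respectively. The support of $c$ lies in $W\cup W'$ and has more than $t$ elements. So $c_a\neq0$ for some $a\in W'\setminus W$.

We have $y_a=x_a$, and $\hat y_{a'}=x_{a'}$ for $a'\in W\setminus W'$. For these $a'$,
\[
\langle y_a,c_{a'}\rangle=G(y)_{aa'}-G(x)_{aa'} .
\]
Since $G(\hat y)=G(y)$, we also have $\|y_a-c_a\|=\|y_a\|$. Together with (\ref{eq_solve}), this gives
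\[
0<\|c_a\|^2=2\langle y_a,c_a\rangle=\tau(W,W',a).
\]
So $y_a$ and $\hat y_a$ have different colours for this triple, a contradiction. \qed
\end{proof}

\begin{framed}
\begin{enumerate}
\item R1: Alice $\to$ Bob. Alice sends a uniform word $x\in\Sigma_0^n$. She privately sends $G(x)$.
\item R2: Bob $\to$ Alice. Bob receives $y=x+e$. He sends $Hy\bmod q$, encoded with an $[n_2,t]$ Reed--Solomon code over $\bF_q$ in each of the $u$ coordinates. He privately sends $\psi(y,G(x))$.
\item Key Derivation. Alice recovers $y$. Both output $\Gamma y\bmod q$, for the fixed matrix $\Gamma\in\bF_q^{(n-r-r_2)\times n}$ chosen below.
\end{enumerate}
\end{framed}

\noindent{\bf Secrecy and Reliability.}
Reliability follows from Lemmas \ref{le_side} and \ref{le_rec}. For secrecy, associate with each of the $n+n_2$ positions the linear form on $\bF_q^n$ that computes its symbol from $x$ or from $y$. Reading a position tells Eve the value of this form at $x$, since she knows $e$ before the second round.

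Choose $\Gamma$ of full row rank so that its row space meets the span of any $r+r_2$ of these forms only in zero. A random matrix has this property with probability $1-O(1/q)$. Given Eve's view, $e$ is fixed, and $x$ is uniform among the words on which at most $r+r_2$ of the forms take the observed values. So $\Gamma x$ is uniform, and so is $\Gamma y=\Gamma x+\Gamma e$. This proves Theorem \ref{th_unc}. \qed

\subsection{Rates of the Protocols}

We now complete the proof of Theorem \ref{th_main}. Let $n\to\infty$ through values for which the stated multiples of $n$ are admissible round lengths. For each $n$, take the alphabet large enough that the $o(1)$ terms are at most $1$. Where the table shows $o(n)$, choose admissible lengths that tend to infinity.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{llll}
\hline
Protocol & Condition & Later rounds & Limiting rate\\
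\hline
$\rs_{n-2t}$ & $\rho_r<\theta$ & none & $\theta-\rho_r$\\
Theorem \ref{th_lin}(a) & none & $n_2,n_3=o(n)$ & $\Delta$\\
Theorem \ref{th_lin}(b) & none & $n_2=\rho_wn/\theta$ & $\Rsyn$\\
Theorem \ref{th_fall}(a), $i=0$ & none & $n_2=o(n)$ & $R_0=\Delta/2$\\
Theorem \ref{th_fall}(a), $i\geq1$ & none & $n_2=i\Delta n/(2\theta)$ & $R_i$\\
Theorem \ref{th_fall}(b) & $\rho_r\leq\theta$ & $n_2=o(n)$ & $1-\frac32\rho_w-\rho_r$\\
Theorem \ref{th_unc} & $\rho_r<\theta$ & $n_2=\rho_wn/\theta$ & $\theta/(1-\rho_w)-\rho_r$\\
\hline
\end{tabular}
\end{center}

At $\rho_r=\theta$, the last rate equals $\Rsyn$, so it is achieved there too. This gives all lower bounds in Theorem \ref{th_main}, and shows that $\sfC_2>(\theta-\rho_r)^+$. The upper bounds are Theorem \ref{th_any} and Corollary \ref{cor_upper}. \qed

\section{Concluding remarks}

Over large alphabets, the rate $1-\rho_r-\rho_w$ needs one round when a small error probability is allowed. For $0<\rho_w<1/2$ and $\rho_r+\rho_w<1$, it needs exactly three rounds when the protocol must be perfect.

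Three questions remain. First, we have not determined $\sfC_2$ exactly when $\rho_r>\theta$ and none of the three conditions in part 3 of Theorem \ref{th_main} holds. Our bounds differ there by at most $8\%$.

Second, the attack in Theorem \ref{th_two} writes to positions that it does not read. We do not know whether two rounds reach capacity when Eve must read and write on the same set.

Finally, the upper bounds hold for every alphabet, while the constructions need an alphabet that grows quickly with the round lengths. It would be useful to reach the same rates efficiently and over small alphabets.

\begin{thebibliography}{99}

\bibitem{ACH06} S. Agarwal, R. Cramer, and R. de Haan. Asymptotically optimal two-round perfectly secure message transmission. In {\em CRYPTO}, 2006.

\bibitem{AMS12} N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In {\em STOC}, 2012.

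\bibitem{B46} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. {\em Proc. Natl. Acad. Sci. USA}, 32, 1946.

\bibitem{CCG09} T. Chan, N. Cai, and A. Grant. Robust key agreement schemes. arXiv:0901.4551, 2009.

\bibitem{CDFPW08} R. Cramer, Y. Dodis, S. Fehr, C. Padr\'o, and D. Wichs. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. In {\em EUROCRYPT}, 2008.

\bibitem{C89} G. Cybenko. Dynamic load balancing for distributed memory multiprocessors. {\em J. Parallel Distrib. Comput.}, 7, 1989.

\bibitem{DDWY93} D. Dolev, C. Dwork, O. Waarts, and M. Yung. Perfectly secure message transmission. {\em J. ACM}, 40, 1993.

\bibitem{FFGV07} M. Fitzi, M. Franklin, J. Garay, and S. H. Vardhan. Towards optimal and efficient perfectly secure message transmission. In {\em TCC}, 2007.

\bibitem{KS08} K. Kurosawa and K. Suzuki. Truly efficient 2-round perfectly secure message transmission scheme. In {\em EUROCRYPT}, 2008.

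\bibitem{MAU93} U. Maurer. Secret key agreement by public discussion from common information. {\em IEEE Trans. Inf. Theory}, 39, 1993.

\bibitem{O93} A. Orlitsky. Interactive communication of balanced distributions and of correlated files. {\em SIAM J. Discrete Math.}, 6, 1993.

\bibitem{PCGP08} A. Patra, A. Choudhary, M. Gayatri, and C. Pandu Rangan. Efficient perfectly reliable and secure communication tolerating mobile adversary. Cryptology ePrint Archive, 2008/086.

\bibitem{RY23} N. Resch and C. Yuan. Two-round perfectly secure message transmission with optimal transmission rate. In {\em ITC}, 2023.

\bibitem{SW16} R. Safavi-Naini and P. Wang. Information-theoretically secure key agreement over partially corrupted channels. arXiv:1604.03824, 2016.

\bibitem{SNP04} K. Srinathan, A. Narayanan, and C. Pandu Rangan. Optimal perfectly secure message transmission. In {\em CRYPTO}, 2004.

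\bibitem{WS13} P. Wang and R. Safavi-Naini. A model for adversarial wiretap channel. arXiv:1312.6457, 2013.

\bibitem{WS14} P. Wang and R. Safavi-Naini. Adversarial wiretap channel with public discussion. arXiv:1403.5598, 2014.

\bibitem{W75} A. D. Wyner. The wire-tap channel. {\em Bell Syst. Tech. J.}, 54, 1975.

\bibitem{ZKBJS15} Q. Zhang, S. Kadhe, M. Bakshi, S. Jaggi, and A. Sprintson. Coding against a limited-view adversary: the effect of causality and feedback. arXiv:1504.05984, 2015.

\bibitem{ZY98} Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. {\em IEEE Trans. Inf. Theory}, 44, 1998.

\end{thebibliography}

\appendix

\section{Proof of Corollary \ref{cor_upper}}\label{ap_opt}

One-round protocols satisfy the bounds by Theorem \ref{th_any}. For two rounds, put $\beta=n_2/n_1$ and $\mu=\theta\beta$, and take $g=\lfloor\min(\Delta n_1,t_1/j)\rfloor$ in Theorem \ref{th_two}. Up to an additive term $1/n_1$, the rate is at most
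\begin{equation}\label{eq_norm}
\frac{1}{1+\beta}\Big(\Delta+(\theta-\rho_r)^+\beta-\frac{(\min(j\Delta,\rho_w)-\mu)^+}{j(j+1)}\Big)
\end{equation}
for every $j\geq1$. We use the fact that a ratio of affine functions with positive denominator is monotone.

\vspace{1mm}
\noindent{\bf Case $\rho_r\leq\theta$.}
Here $\Delta\geq\rho_w$. Take $j=1$. Then (\ref{eq_norm}) is monotone on each side of $\beta=\rho_w/\theta$. Its values at $\beta=0$, at $\beta=\rho_w/\theta$ and at infinity are
\[
1-\frac32\rho_w-\rho_r,\qquad\frac{\theta}{1-\rho_w}-\rho_r,\qquad\theta-\rho_r .
\]
The last is the smallest, and all three are less than $\Delta$.

\vspace{1mm}
\noindent{\bf Case $\rho_r>\theta$.}
Here $J\geq2$. Write $\rho_w=(J-1+\xi)\Delta$ with $0<\xi\leq1$. For $\mu\geq\rho_w$, the expression (\ref{eq_norm}) is at most $\Rsyn$. For all $\mu$ and $j\leq J$, it is at most
\[
\Psi_j(\mu)=\frac{\theta}{j(j+1)}\cdot\frac{c_j+\mu}{\theta+\mu},
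\]
where $c_j=j^2\Delta$ for $j<J$, and $c_J=J(J+1)\Delta-\rho_w$.

For $j<J$ we have $\Psi_j((j-1)\Delta/2)=R_{j-1}$ and $\Psi_j(j\Delta/2)=R_j$. At $\mu_*=(J-1)(1-\xi/2)\Delta$, both $\Psi_{J-1}$ and $\Psi_J$ equal
\[
U=\frac{\theta\Delta\,(1-\xi/(2J))}{\theta+\mu_*}.
\]
Use $\Psi_j$ on $[(j-1)\Delta/2,\,j\Delta/2]$ for $j\leq J-2$, use $\Psi_{J-1}$ on $[(J-2)\Delta/2,\,\mu_*]$, and use $\Psi_J$ on $[\mu_*,\rho_w]$. This gives
\[
\sfC_2\leq\max\{R_0,\ldots,R_{J-2},U,\Rsyn\}<\Delta .
\]

It remains to compare $U$ with $R^*$.
\begin{itemize}
\item If $\rho_w/\Delta$ is an integer, then $\xi=1$ and $U=R_{J-1}$.
\item If $(J-1)^2\Delta\geq\theta$, then $\Psi_{J-1}$ is nonincreasing, so $U\leq R_{J-2}$.
\item If $J(J+1)\Delta\leq1-\rho_w$, then $c_J\leq\theta$ and $\Psi_J$ is nondecreasing. So $U\leq\Psi_J(\rho_w)=\Rsyn$.
\end{itemize}
If $\rho_r\leq\rho_w$, then $\Delta\geq\theta$ and $\Psi_1$ is nonincreasing. So $\sfC_2\leq\Psi_1(0)=\Delta/2$.

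In general, fix $J$ and $\xi$, and put $T=\theta/\Delta$. Since $(J-1)\Delta/2\leq\mu_*\leq\rho_w$, the ratio $U/\Rsyn$ is nonincreasing in $T$ and the ratio $U/R_{J-1}$ is nondecreasing in $T$. They are equal at $T=(J-1)^2+(2J-1)\xi$. Their common value there bounds their minimum, so
\[
\frac{U}{R^*}\leq1+\frac{2\xi(1-\xi)}{2J(J-1)+(3J-1)\xi}\leq1+\frac{2\xi(1-\xi)}{4+5\xi}\leq\frac{27}{25}.
\]
The last inequality is equivalent to $(5\xi-2)^2\geq0$. \qed

\section{Proof of Lemma \ref{le_side}}\label{ap_side}

Let $\bF'$ be the smallest field of characteristic two with at least $\max(2^\eta,n)$ elements. The alphabet $\Sigma_1$ consists of $O(t)$ coordinates over $\bF'$, and unused coordinates are zero. If $r+2t<n$, the first message is sent with $\rs_{n-2t}$ as in Section \ref{sec_prim}.

For each later message the parties make an independent pad. In the first round, Alice sends $t+1$ independent uniform words $x^{(0)},\ldots,x^{(t)}$ of $\rs_{n-t}$ in parallel. The errors $e^{(0)},\ldots,e^{(t)}$ on these words lie in a common set of at most $t$ positions.

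Bob computes the $t+1$ syndromes. They lie in a space of dimension $t$ and depend only on the errors. He takes the first nonzero linear relation $\zeta$ among them. Then $\sum_j\zeta_je^{(j)}$ is a codeword of weight at most $t$, so it is zero, and Bob knows $\sum_j\zeta_jx^{(j)}$. He puts $\zeta$ in every position of the second round, and Alice recovers it by majority.

The pad is the coefficient of $X^r$ in the polynomial of $\sum_j\zeta_jx^{(j)}$. The coefficients of $X^r$ in the $t+1$ polynomials are uniform and independent of Eve's view of the first round, and that view determines $\zeta$. So the pad is uniform given her view. The sender adds it to the message and puts the result in every position of the round.

On $\Sigma_1$, Eve therefore sees independent uniform values in the first round, relations determined by her own errors, and independent uniform ciphertexts. This holds whatever the messages and the component $\Sigma_0$ are, which gives the simulation. \qed

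\section{Proof of Lemma \ref{le_amd}}\label{ap_amd}

Fix $l$, $\sigma$ and $d_1,\ldots,d_l$. Put $d_0=0$, and let $d'_a$ be the first $\nu$ bits of $d_a$. If two of $d'_0,\ldots,d'_l$ coincide, the set in (\ref{eq_amd}) is empty, because $\cZ$ is the graph of a function.

Otherwise, each of the $2^{l\gamma}$ strings $v$ with prefix $\sigma$ contributes to this set with probability $2^{-l(N-\nu)}\leq2^{-l\gamma}$. This event depends only on the values of $h$ on $T_v=\{v+d'_0,\ldots,v+d'_l\}$. Each $T_v$ meets $T_{v'}$ for at most $(l+1)^2$ strings $v'$, including $v$ itself.

If more than $D\geq(l+1)^2N$ strings contribute, we can greedily select $N$ of them with pairwise disjoint sets $T_v$. Events with disjoint sets are independent, so the probability that such a selection exists is at most
\[
\binom{2^{l\gamma}}{N}2^{-l\gamma N}\leq\frac1{N!}.
\]
There are $2^{O(N)}$ choices of $l,\sigma,d_1,\ldots,d_l$, and $2^{O(N)}/N!\to0$. \qed

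\end{document}
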